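# Committed Players in Fixed-Price Pay-Per-Bid Auctions

Claude

*Autonomous unpublished manuscript*

## How One Bid Can End the Game

### Abstract

The standard model of pay-per-bid auctions predicts that bid fees add up to the value of the item. We show that, in fixed-price auctions with risk-neutral players and a common prior, this prediction fails once one player is stronger than the rest and each may be committed to fight on.

Suppose that values and fees are known, that the name and time of every bid are public, and that one player has strictly the smallest ratio of fee to net value. Let each of the $n$ players be independently committed, with probability of order $z$, to keep bidding for at least a suitable multiple of $\log(1/z)$ rounds. Then in *every* Nash equilibrium, the auction consists of a single bid by that player, except with probability $\Theta(z^{1-\gamma})$, for an explicit $\gamma<1$. Players may pass unobserved and return later.

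The result follows from a bound that does not depend on the number of rivals and allows them to collude, hold private information, and include an occasional shill. When passes are observable and commitment is unlimited, we also treat independent private values and fees with finite supports. If one player's strongest possible type is stronger than every type of every other player, he wins with one bid with probability tending to one, whatever his actual type.

## 1 Introduction

In a pay-per-bid auction, the format made famous by Swoopo, a player pays a small fee to take the lead and extend a countdown. Whoever leads when the countdown expires may buy the item, usually at a steep discount. The auctioneer lives on the fees, and so depends on the players' willingness to keep outbidding one another.

The usual analysis [3, 9, 18] assumes identical players who randomize so that every bid is a fair bet. Revenue then equals the value of the item. Byers, Mitzenmacher and Zervas [6] observed that real players differ in fees and valuations, that they may collude or face shills, and that some seem determined never to give up. They showed that revenue can be very large when players are *unaware* of such things, and they left three questions open:

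- Which equilibria arise when the asymmetries are known?
- What happens when players revise their beliefs during the auction?
- How does the game of chicken between committed players unfold when there are many players and nobody knows who is committed?

For fixed-price auctions, we show that these questions have a common answer when commitment is rare. Let $\theta_i$ be the ratio of player $i$'s fee to his net value for the item, and suppose $\theta_1<\theta_2\le\dots\le\theta_n$. Without committed players there are many equilibria. Any player can be the winner, and the revenue can be a single fee or the winner's full value. Now let each player be independently committed, for sufficiently many rounds, with probability of order $z$, and put

$$\gamma=\frac{\ln(1-\theta_1)}{\ln(1-\theta_2)}. \tag{1}$$

In Section 4 we prove that in every Nash equilibrium, player 1 wins with the only bid of the auction, except with probability $\Theta(z^{1-\gamma})$. In particular, the fair-bet equilibrium is not a limit of equilibria as $z\to0$, however slight player 1's advantage.

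The main work is in Section 3. There we show that a player with known value and fee, committed with probability $z$, falls short of his best conceivable payoff by only an $O(\rho z^{-\gamma})$ fraction of his net value. Here $\rho$ is the probability that some rival is not rational, and there is an additional term that decays exponentially in the length of the commitment. The rivals may be unknown in number and may collude. All we use about them is that they are independent of this player's type, and that the rational ones would sooner walk away than expect a loss.

In Section 5 we let everyone's value and fee be private, assuming independent finite distributions, observable passes and unlimited commitment. The winner is then decided by who *might* be strongest, provided one player is uniquely so. The mere possibility that a player holds discounted bids can hand him the item.

### 1.1 Related Work

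The symmetric model is due to Augenblick [3], Hinnosaar [9], and Platt, Price and Tappen [18]. Asymmetric models appear in [6] and in Nanney's thesis [17]. Our committed player behaves like the shill of [6], who bids until $L$ bids have been placed.

Selecting an equilibrium of a *two-player* war of attrition by adding committed types is a classical idea, developed by Kreps and Wilson [12], Kornhauser, Rubinstein and Wilson [11], and Abreu and Gul [1]. Instant concession by the weaker player, and the race between reputations that explains (1), come from that work. Myatt [16] shows, again for two players, that perceived strength decides the outcome under private values. Section 5 is a many-player counterpart. Related two-player results appear in [2, 14].

Less is known with more players. Kambe [10] and Li [15] study wars that end at the *first* exit, whereas an auction ends only when all but one player give up. Bulow and Klemperer [5] allow many exits, but study symmetric equilibria with public, irreversible exit. Kuvalekar and Sanktjohanser [13] treat three players engaged in two bilateral disputes with public concessions. Barbieri and Serena [4] study the symmetric equilibrium of a finite sequence of contests. To our knowledge, there is no earlier selection theorem for all Nash equilibria of a last-player-standing game with arbitrarily many reputations, hidden passes and re-entry.

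Our proof borrows two ideas. From Fudenberg and Levine [8] we take the principle that each challenge to a possibly committed player must be paid for by a rise in his reputation. From Cripps, Dekel and Pesendorfer [7] we take the principle that, when interests conflict, the opponents gain little unless the reputation builder loses something. We combine the two along the record highs of one player's reputation, in a way that loses nothing in the exponent.

## 2 A Pay-Per-Bid Model with Committed Players

An item is offered at a fixed price $p\ge0$ to $n\ge2$ players. Player $i$ values it at $v_i$ and pays $b_i$ per bid, where $0<b_i<v_i-p$. His *break-even probability* is
$$\theta_i=\frac{b_i}{v_i-p}.$$

The auction proceeds in rounds. At the start of a round the site publishes a uniformly random order of the players. Every player other than the current leader privately draws an independent reaction time, uniform on $\{1,\dots,K\}$. In order of reaction time, with ties broken by the published order, these players each get a *chance* to bid or pass.

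The first bid ends the round. The bidder pays his fee and becomes the leader, and the site announces his name and reaction time. If everyone passes, the auction ends and the leader, if there is one, buys the item. If the auction never ends, nobody gets the item.

Passes are not announced, and a player who passes may bid in later rounds. To *quit* is to pass from now on. When $K=1$, every pass can be inferred from the order. When $K>1$, a silent player may have passed or may just have been slow. If players ignore the order and the times, we recover the random tie-breaking of [6].

A *history* $h$ lists the orders and announcements of finitely many rounds, each ending in a bid. Its length is the number of bids. We also write $h$ for the event that play begins this way.

A *rational* player knows his own value and fee and maximizes his expected payoff, without discounting. A *committed* player bids at every chance until $L$ bids have been placed in total, and then quits. We allow $L=\infty$. Players share a common prior. *Equilibrium* means Bayes–Nash equilibrium, with no requirement of symmetry, stationarity or perfection.

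For comparison, suppose that everyone is rational and that $\theta_1\le\dots\le\theta_n$ are known. For each $i$ there is an equilibrium in which $i$ always bids and the others never do. There is also a fair-bet equilibrium. At each chance, player 1 passes with probability $\theta_2$, player 2 passes with probability $\theta_1$, and the others always pass. Bids by players 1 and 2 then break even, and a bid by any other player $i$ would win with probability $\theta_1\theta_2<\theta_i$. All payoffs are zero, so expected revenue equals the expected value of the item to its winner.

## 3 A General Bound for Games of Chicken

### 3.1 Motivation

Consider first two players whose passes are visible. To keep player 2 bidding, player 1 must give up with probability $\theta_2$ per exchange. If he is committed with probability $z$, he can do so for about $t$ exchanges, where $(1-\theta_2)^t=z$. Meanwhile player 2 must give up with probability $\theta_1$ per exchange, so he survives with probability $(1-\theta_1)^t=z^\gamma$. Only his committed type, of probability $\rho$, should remain at the end. Hence he can start the fight only with probability about $\rho z^{-\gamma}$.

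This heuristic does not carry over to our game. Rivals can take turns, nobody need be indifferent, and hidden passes make reputations fall as well as rise. Its conclusion nevertheless holds.

We single out player 1 and call the others *rivals*. Nature draws a state from a finite set, independently of player 1's type. The state determines which rivals are present, their values and fees, what each knows about the others, and which are rational. The remaining rivals, whom we call *irrational*, follow arbitrary strategies. They may be committed players, shills, or misinformed players.

Rivals may communicate, and a coalition running several accounts with one value and one fee counts as one rival. They learn about player 1 only through the auction. In this section, $\theta_2\in(0,1)$ is any lower bound on the break-even probabilities of rational rivals. We define $\gamma$ by (1) and do not assume $\gamma\le1$.

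**Theorem 1.** *Let player 1 be committed with probability $z\in(0,1)$, and otherwise rational with known value $v_1$ and fee $b_1$. Let $\rho$ be the probability that some rival is irrational. There is a constant $C$, depending only on $\theta_1$ and $\theta_2$, such that with*
$$\varepsilon=Cz^{-\gamma}\left(\rho+\frac{e^{-\theta_2L/6}}{\theta_2z}\right),$$
*the following hold in every equilibrium.*

1. *The rational player 1 has expected payoff at least $(1-\varepsilon)(v_1-p)-b_1$.*
2. *Player 1 fails to win with probability at most $\varepsilon/(1-\theta_1)$.*
3. *The rational rivals together place at most $\varepsilon/(\theta_2(1-\theta_1))$ bids in expectation.*

*If $\theta_1\le\theta_2\le1/2$, one may take $C=384$.*

### 3.2 Reputation and Loss

We set up the argument with some extra generality, which Section 5 will need. Fix an equilibrium.

A *cutoff* is a set of histories such that, for some finite length, every history of that length has a prefix in the set. A history is *live* if none of its prefixes, itself included, is in the set. The cutoff is *reached* if play arrives at a history in the set.

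Player 1 has finitely many types. Some of them, of positive total probability, are designated *tough*. We require that, on the equilibrium path, they bid at every chance in every round that follows a live history. His other types are rational, and we assume one of two cases:

- **(I)** they all have break-even probability $\theta_1$; or
- **(II)** $K=1$, and they all have break-even probability at most $\theta_1$.

Let $P$ be the equilibrium distribution, and let $Q$ be $P$ conditioned on player 1 being tough. His *reputation* at $h$ is $z(h)=P(\text{tough}\mid h)$. Let $\rho(h)$ be the probability, given $h$, that some rival is irrational. We only consider histories of positive probability.

**Lemma 1.**

*(a) Given $h$, player 1's private information is independent of the rivals' private information. The conditional distribution of the latter does not depend on his type or strategy.*

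*(b) If $h'$ extends $h$, $Q(h')>0$, and $E$ is an event concerning the rivals' state, then*
$$P(h',E\mid h)=\frac{z(h)}{z(h')}\,Q(h',E\mid h).$$

*(c) If $h$ is live and $h'$ extends it by one bid of a rival, then $z(h')\le z(h)$.*

*Proof.* Fix the published orders. The history $h$ occurs exactly when, in each of its rounds, the announced bidder has the announced time and bids, and every other non-leader either has a later turn or would pass at his turn. Substitute the prefixes of $h$ into the strategies. The conditions on player 1 then involve only his own type, times and coins, and the other conditions involve only those of the rivals. Thus $h$ is a product event. This gives (a), and (b) follows by Bayes' rule.

For (c), nothing changes if player 1 leads at $h$. Otherwise, the last round multiplies the likelihood of a tough type by the probability that his turn comes after the announced bid. It multiplies the likelihood of any other type by at least that much. ∎

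By (a), any type of player 1 can reproduce $Q(\cdot\mid h)$ up to the cutoff by bidding at every chance.

Each rational rival could quit at $h$, so his expected continuation payoff is nonnegative, given his information. Divide by his net value, average over his information, and sum over rivals. This gives

$$W(h):=P(\text{a rival wins}\mid h)-\theta_2\,E_P[\text{number of bids by rational rivals after }h\mid h]\ \ge\ 0. \tag{2}$$

Nothing else about the rivals' incentives is used in this section. A first consequence is that long fights are rare.

**Lemma 2.** *If $z(h)>0$ and $M\ge1$, then*
$$Q(\text{some rival is irrational, or at least }M\text{ more bids occur}\mid h)\le3\rho(h)+\frac{4e^{-\theta_2M/6}}{\theta_2z(h)}.$$

*Proof.* The case $M=1$ is trivial. Condition on $h$. By Lemma 1(a), $\rho(\cdot)$ is also a conditional probability under $Q$. By the maximal inequality, it reaches $1/2$ with $Q$-probability at most $2\rho(h)$.

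Let $N$ count the rivals' bids strictly before it does so. Given the history it produces, each such bid comes from a rational rival with probability at least $1/2$. So by (2), from any history the $P$-expected number of such bids still to come is at most $2/\theta_2$.

Put $a_k=E_P(N-k)^+$. Then $a_k\le(2/\theta_2)P(N\ge k)$ and $a_{k-1}=a_k+P(N\ge k)$. Hence, for $k\ge1$,
$$P(N\ge k)\le a_{k-1}\le\frac2{\theta_2}\Big(1+\frac{\theta_2}2\Big)^{1-k}\le\frac2{\theta_2}e^{-\theta_2(k-1)/3}.$$
Among $M$ consecutive bids, at least $k=\lfloor M/2\rfloor$ are by rivals. The lemma follows from $Q(\cdot\mid h)\le P(\cdot\mid h)/z(h)$ and $2e^{1/2}<4$. ∎

A *checkpoint* is a live history $h$ with $Q(h)>0$ that is either empty or ends with a bid by player 1. Write $\lambda=1-\theta_1$. Define player 1's *loss* from a checkpoint $h$ as
$$\lambda\cdot\mathbf 1\{\text{he does not win}\}+\theta_1\cdot(\text{number of times he is outbid after }h).$$
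Let $\ell(h)$ be the infimum of its expectation over his continuation strategies. By Lemma 1(a), this does not depend on his private information.

Each of his bids either wins or is outbid. So for a type with break-even probability $\theta_1$, the payoff from $h$ on equals $\lambda$ minus the loss. Here the payoff is measured in units of his net value and includes the fee for his standing bid, if any. If such a type reaches $h$ in equilibrium, his expected loss is therefore exactly $\ell(h)$. More generally, a type with break-even probability $\theta\le\theta_1$ minimizes
$$\Pr(\text{he does not win})+\frac{\theta}{1-\theta}\,E[\text{number of times he is outbid}], \tag{3}$$
and from $h$ the infimum of (3) is at most $\ell(h)/\lambda$.

Finally, let $F$ be the event that some rival is irrational or the cutoff is reached. Let $B$ be the number of bids by rivals after $h$, and set
$$Z(h)=Q(F\mid h),\qquad m(h)=E_Q[B\,\mathbf 1_{F^c}\mid h].$$
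We will bound $\ell$ in terms of $m$, and then $m$ in terms of later values of $\ell$.

### 3.3 Waiting Out the Rivals

**Lemma 3.** *At every checkpoint $h$, and for every $u>1$,*
$$\ell(h)\le\frac{\theta_1m(h)+Z(h)\ln u}{1-1/u}.$$

*Proof.* Player 1 draws $s$ uniformly from $[1/u,1]$. He bids at every chance until the first history at which $Z\ge s$, and then quits. Since $Z=1$ at the cutoff, play follows $Q$ until he quits. If he never quits, he wins.

Given $s$, he quits with probability at most $Z(h)/s$, by the maximal inequality. Averaging over $s$ gives $Z(h)\ln u/(1-1/u)$. From the history at which he quits onward, he is outbid at most once, counting the bid that produced that history. So quitting contributes at most $\lambda+\theta_1=1$ to his loss.

Any other occasion on which he is outbid is a rival's bid that produces a history $h'$ with $Z(h')<s$. The probability over $s$ of this inequality is at most $(1-Z(h'))/(1-1/u)$. Finally, the sum of $Q(h'\mid h)(1-Z(h'))$ over all $h'$ that extend $h$ and end with a rival's bid is $m(h)$. ∎

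### 3.4 What the Rivals Can Afford

Start from a checkpoint $h_0$. Given $h_{k-1}$, let $h_k$ be the first later live history with $z(h_k)>z(h_{k-1})$, if there is one. We call $h_1,h_2,\dots$ the *records*. By Lemma 1(c), each record ends with a bid by player 1, and so is a checkpoint. Put
$$x_k=1-\frac{z(h_{k-1})}{z(h_k)},\qquad d_k=\min\Big\{1,\frac{\ell(h_k)}\lambda\Big\}.$$
Terms that refer to a record that does not occur are taken to be zero.

The next lemma says that, apart from the event $F$, the rivals' bids must be financed by records, and that a record finances little unless player 1 is doing badly there.

**Lemma 4.** *At every checkpoint $h_0$,*
$$\theta_2\,m(h_0)\le Z(h_0)+E_Q\Big[\sum_{k\ge1}x_kd_k\,\Big|\,h_0\Big].$$

*Proof.* Condition on $h_0$. The *epoch* is the play from $h_0$ until the first record, the cutoff, or the end of the auction, whichever comes first. Let $D$ be the event that no record occurs, and $G$ the event that the cutoff is reached. Lemma 1 gives two comparisons.

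- A rival's bid in the epoch produces a history with reputation at most $z(h_0)$. That history is at least as likely under $P$ as under $Q$, also jointly with the event that the bidder is rational.
- A first record satisfies $P(h_1)=(1-x_1)Q(h_1)$.

We claim that
$$P(D,\ \text{player 1 does not win})\le Q(D\cap G)+E_Q[x_1d_1]. \tag{4}$$

*Proof of (4) in case (I).* Let $O$ be the number of times player 1 is outbid during the epoch, and let $X=(\theta_1/\lambda)O+d_1$.

Consider the following strategy. Player 1 bids at every chance, with two exceptions. If the cutoff has been reached, or his bid would reach it, he quits. If his bid would produce a record, he takes the better of two options: quitting, or bidding and then playing nearly optimally. He can do this because he knows which history his bid would produce. This strategy shows that
$$\ell(h_0)/\lambda\le E_Q[X]+Q(D\cap G).$$

A non-tough type has expected loss $\ell(h_0)$ in equilibrium. After a record, his expected further loss is at least $\lambda d_1$. So, conditionally on such a type,
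$$E[X]+\Pr(D,\ \text{he does not win})\le\ell(h_0)/\lambda\le E_Q[X]+Q(D\cap G).$$
The inequality between the outer terms also holds under $Q$, since a tough player can fail to win only if the cutoff is reached. It therefore holds under $P$. The two comparisons give $E_PO\ge E_QO$ and $E_Pd_1=E_Q[(1-x_1)d_1]$. Hence $E_QX-E_PX\le E_Q[x_1d_1]$, which proves (4).

*Proof of (4) in case (II).* Now every chance of player 1 is public. Consider the first chance before the cutoff at which he passes with positive probability $x$, averaged over his types. Up to that chance, $P$ and $Q$ give the same distribution of play. A bid there would produce a history $h'$ with reputation $z(h_0)/(1-x)$, and the chance is reached with probability $Q(h')$.

If $h'$ is not live, this probability is part of $Q(D\cap G)$. If $h'$ is live, it is a first record with $x_1=x$, and $D$ can occur only if player 1 passes. Any type that passes could have bid, so by (3) he fails to win with probability at most $d_1$. On plays with no such chance, $P$ and $Q$ agree up to the cutoff, and he fails to win only if the cutoff is reached. Summing proves (4).

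*Completing the proof.* Let $N_1$ be the number of bids by rational rivals in the epoch. Split the expectation defining $W(h_0)$ at the first record. Then use (4), the two comparisons, and $W\ge0$:
$$\begin{aligned}
W(h_0)&\le P(D,\ \text{player 1 does not win})-\theta_2E_PN_1+E_PW(h_1)\\
&\le Q(D\cap G)+E_Q[x_1d_1]-\theta_2E_QN_1+E_QW(h_1).
\end{aligned}$$
Apply the same inequality at $h_1,h_2,\dots$. There are boundedly many records, so this terminates. The terms of the form $Q(D\cap G)$ add up to $Q(G)\le Z(h_0)$. The expected bid counts add up to at least $m(h_0)$, since on $F^c$ every rival's bid is by a rational rival and precedes the cutoff. As $W(h_0)\ge0$, the lemma follows. ∎

### 3.5 Solving the Recursion

Put $\kappa=1/(1-\theta_2)$, $A=2\kappa(1+\gamma)+4$, and $C_1=2\kappa A/\lambda$.

**Proposition 1.** *At every checkpoint $h$, we have $\ell(h)\le C_1\,Z(h)\,z(h)^{-\gamma}$.*

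*Proof.* Let $f(x)=(1-x)^{-\gamma}-1$. This function is convex on $[0,1)$, and $f(x)\ge\gamma x$. By (1), $\lambda f(\theta_2)=\theta_1$ and $\lambda f'(\theta_2)=\gamma\kappa$. The tangent at $\theta_2$ therefore gives
$$\gamma\kappa x\le\lambda f(x)+\eta,\qquad\text{where }\eta=\gamma\kappa\theta_2-\theta_1. \tag{5}$$
Taking $x=0$ shows that $\eta\ge0$. Writing $z_k=z(h_k)$, we also have
$$f(x_k)\,z_k^{-\gamma}=z_{k-1}^{-\gamma}-z_k^{-\gamma}. \tag{6}$$

*Nonempty checkpoints.* Define $u(z)=Az^{-\gamma}-(2\kappa+2)$, so that $u(z)\ge u(1)=2\gamma\kappa+2$. We prove the stronger bound
$$\ell(h_0)\le Z(h_0)\,u(z(h_0)) \tag{7}$$
by backward induction on the length of $h_0$. This is possible because live histories have bounded length. Condition on $h_0$ and write $u_k=u(z_k)$.

Multiplying Lemma 4 by $\gamma\kappa$ gives
$$(\theta_1+\eta)\,m(h_0)\le\gamma\kappa Z(h_0)+E_Q\sum_k\gamma\kappa x_kd_k. \tag{8}$$
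On $F$, we bound the sum by $\sum_k\kappa f(x_k)$. On $F^c$, we use (5). Player 1 leads at $h_0$, so each record is immediately preceded by its own bid of a rival, and there are at most $B$ records. Since $d_k\le1$ and $\lambda d_k\le\ell(h_k)$, the sum is then at most $\sum_kf(x_k)\ell(h_k)+\eta B$.

The term $\eta B\mathbf 1_{F^c}$ has expectation $\eta\,m(h_0)$, which cancels against the left side of (8). By induction, $\ell(h_k)\le u_k\,Q(F\mid h_k)$. Since $h_k$ determines $x_k$ and $u_k$, we obtain
$$\theta_1m(h_0)\le E_Q\Big[\mathbf 1_F\Big(\gamma\kappa+\sum_k(u_k+\kappa)f(x_k)\Big)\Big]. \tag{9}$$

Let $H(u)=u-1-\ln u$, which is convex and increasing for $u\ge1$. By convexity, (6), and $u_k\ge2$,
$$H(u_{k-1})-H(u_k)\ge\Big(1-\frac1{u_k}\Big)(u_k+2\kappa+2)f(x_k)\ge(u_k+\kappa)f(x_k).$$
Also $H(u(1))\ge u(1)/2-1=\gamma\kappa$. By telescoping, the factor multiplying $\mathbf 1_F$ in (9) is at most $H(u_0)$ on every path. Thus
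$$\theta_1m(h_0)\le Z(h_0)(u_0-1-\ln u_0).$$
Lemma 3 with $u=u_0$ now gives (7).

*The empty checkpoint.* Use (8) together with $\eta\ge0$, $\gamma x_k\le f(x_k)$, and the bound $d_k\le(A/\lambda)Z(h_k)z_k^{-\gamma}$ from (7). By (6) the sum telescopes, so
$$\theta_1m(h_0)\le Z(h_0)\Big(\gamma\kappa+\frac{\kappa A}\lambda\big(z_0^{-\gamma}-1\big)\Big).$$
Since $\kappa A/\lambda\ge\gamma\kappa+\ln2$, Lemma 3 with $u=2$ completes the proof. ∎

The proof examines only continuations of $h$. So the assumptions on player 1 need hold only for those of his types that have positive probability given $h$.

*Proof of Theorem 1.* Let the committed type be the only tough type, and place the cutoff at length $L$. If $L=\infty$, place it at length $M$ and let $M\to\infty$. With $C=4C_1$, Proposition 1 and Lemma 2 give $\ell(\emptyset)\le\varepsilon$, which is part 1.

The rational type fails to win with probability at most $\ell(\emptyset)/\lambda$, and the committed type with probability at most $Z(\emptyset)$. This gives part 2, and part 3 follows from (2). If $\theta_1\le\theta_2\le1/2$, then $\kappa\le2$, $A\le12$ and $\lambda\ge1/2$, so $C\le384$. ∎

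The bound involves neither $n$ nor $K$. Uncertainty about the number of rivals and collusion among them do not weaken it, and shills enter only through $\rho$. It also says something when all players have the same value and fee. Then $\gamma=1$, so for large $L$, a player whose probability of commitment far exceeds that of all the others combined takes almost the entire surplus.

## 4 Asymmetries in Bid Fees and Valuations

### 4.1 Motivation

Byers et al. give evidence that bidpacks and promotions let some players bid at a discount, and find that this raises revenue when the others are unaware of it. We now suppose that all values and fees are known, and that the only uncertainty is about who is committed.

### 4.2 Analysis

In this section and the next, player $i$ is committed with probability $c_iz$, independently of the others, where the $c_i$ are positive constants. We let $z\to0$. Implied constants may depend on the fixed parameters, but not on $L$ or on the equilibrium.

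**Theorem 2.** *Let values and fees be commonly known, with $\theta_1<\theta_2\le\dots\le\theta_n$. Let $K\ge1$ be arbitrary, and let $L\ge(12/\theta_1)\ln(1/z)$. Then an equilibrium exists, and in every equilibrium*
$$P(\text{the auction is not a single bid by player 1})=\Theta(z^{1-\gamma}).$$
*If also $L\le z^{-\gamma}$, the expected revenue, including the fees of committed players, is $p+b_1+O(z^{1-\gamma})$.*

*Proof.* Existence is proved in Appendix A.

*Upper bound.* We have $\rho=O(z)$ and $e^{-\theta_2L/6}\le z^2$, so Theorem 1 applies with $\varepsilon=O(z^{1-\gamma})$. The auction is a single bid by player 1 unless a rival is committed, a rational rival bids, or player 1 fails to win. Each of these has probability $O(z^{1-\gamma})$.

*Revenue.* Committed rivals place at most $\rho L$ bids in expectation. So if $L\le z^{-\gamma}$, all rivals together place $O(z^{1-\gamma})$ bids in expectation. Player 1 places at most one bid more than they do. This bounds revenue from above, and the single-bid outcome bounds it from below.

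*Lower bound.* We apply Proposition 1 to player 2. The roles of $\theta_1$ and $\theta_2$ are exchanged, so the exponent becomes $1/\gamma$.

Fix an order that puts player 2 first. With probability $1/(n!K)$, the first round has this order and his reaction time is 1. Let $q$ be the probability that he then bids, averaged over his types, and let $h$ be the resulting history. His reputation at $h$ is $c_2z/q\ge c_2z$, and nothing has been learned about the others. With the cutoff at length $L$, Lemma 2 gives $Z(h)=O(z)$. His loss therefore satisfies
$$\ell(h)=O\big(z\,(q/z)^{1/\gamma}\big).$$

The rational player 2 could bid at this chance and continue optimally, and quit at once whenever the chance does not arise. In units of his net value, his equilibrium payoff is thus at least $(1-\theta_2-\ell(h))/(n!K)$. It is also at most his probability of winning, which is $O(z^{1-\gamma})$. Hence $\ell(h)\ge(1-\theta_2)/2$ for small $z$, which forces $q=\Omega(z^{1-\gamma})$. Player 2 places the first bid with probability at least $q/(n!K)$. ∎

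As an example, take the default auction of [6], with fifty players, a prize of \$100, $p=0$, and a fee of \$1. Give one player bids at half price, so that $\gamma\approx0.499$. Without committed players, the fair-bet equilibrium earns \$100 per successful auction. Under the assumptions of Theorem 2, with $L\le z^{-\gamma}$, the revenue of every equilibrium tends to fifty cents as $z\to0$.

## 5 Hidden Information: Private Fees and Valuations

### 5.1 Motivation

Swoopo did not reveal who was bidding at a discount. We therefore let each rational player's pair $(v_i,b_i)$ be private, drawn independently from a commonly known finite distribution. The distributions may differ across players and do not depend on $z$.

In this section, $\theta_i$ denotes the *smallest* break-even probability in the support of player $i$'s distribution, and $\gamma$ is again given by (1). We assume that passes are observable and that commitment is unlimited.

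### 5.2 Analysis

**Theorem 3.** *Let $K=1$ and $L=\infty$, and suppose $\theta_1<\theta_2\le\dots\le\theta_n$. Then an equilibrium exists. In every equilibrium, the auction is a single bid by player 1 with probability $1-O(z^{1-\gamma})$. Apart from player 1's first bid, rational players place $O(z^{1-\gamma})$ bids in expectation.*

*Proof.* Existence is proved in Appendix A.

Case (II) of Section 3.2 applies to any player. His committed type is tough, and the two parameters are his largest break-even probability and the smallest one among his rivals. Let the length of the cutoff tend to infinity in Proposition 1 and Lemma 2. At each of his checkpoints, this gives
$$\ell(h)\le3C_1\,\rho(h)\,z(h)^{-\gamma}, \tag{10}$$
where $C_1$ and $\gamma$ are computed from the parameters in use. All statements below concern the equilibrium path.

*Step 1: A player does not pass if he is the only one who has never passed.* All of his rivals are known to be rational. His bid would produce a checkpoint with $\rho(h)=0$, and so $\ell(h)=0$ by (10). By (3), any type of his that passes must still win with probability one.

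The players whose chances come later in the round then know that they cannot win, so they pass too. The auction ends without him in the lead, which is a contradiction.

*Step 2: A player who has passed never wins.* In the final round, everyone except the winner passes. If the winner had also passed earlier, then every player would have passed at some time. The last of them to make his first pass would contradict Step 1. So the continuation payoff after a pass is at most zero.

*Step 3: Strong types do not pass while the rivals' reputation is low.* Call a rational type of player 1 *strong* if his break-even probability is $\theta_1$. With $C_1$ computed from $\theta_1$ and $\theta_2$, put
$$\delta=\frac{(1-\theta_1)(c_1z)^\gamma}{3C_1}.$$
Let $h$ be a history in which player 1 has never passed and $\rho(h)<\delta$. Suppose that a strong type passes with positive probability at some chance in the next round. Let $h'$ be the history that a bid there would produce.

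By Step 2, bidding cannot give this type a positive payoff, so $\ell(h')\ge1-\theta_1$. Consider a type with break-even probability $\theta>\theta_1$. In units of net value, any strategy that starts with this bid gives him at least $\theta-\theta_1$ less than it gives a strong type. So he strictly prefers to quit. Given $h'$, player 1 is therefore committed or strong, and (10) applies at $h'$ with the parameters $\theta_1$ and $\theta_2$.

Since player 1 has never passed, $z(h')\ge c_1z$. The rivals' types remain independent given the history, by the product argument of Lemma 1. In the last round of $h'$ the rivals did nothing but pass, so $\rho(h')\le\rho(h)<\delta$. Now (10) gives $\ell(h')<1-\theta_1$, a contradiction.

*Step 4: Strong types serve as tough types.* Let the cutoff consist of the histories with $\rho(h)\ge\delta$ and those of length $M$. For small $z$, the empty history is live. Designate both the committed type and the strong types as tough. By Step 3 and induction on the rounds, they bid at every chance that follows a live history, as required.

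Player 1's initial reputation is now bounded below by a constant independent of $z$. By the maximal inequality and Lemma 2,
$$\limsup_{M\to\infty}Z(\emptyset)\le\frac{\rho(\emptyset)}\delta+3\rho(\emptyset)=O(z^{1-\gamma}).$$
Apply Proposition 1 in case (II), with player 1's largest break-even probability in place of $\theta_1$. The exponent changes, but it is applied to a constant. We get $\ell(\emptyset)=O(z^{1-\gamma})$.

By (3), every rational type of player 1 fails to win with probability $O(z^{1-\gamma})$ and is outbid $O(z^{1-\gamma})$ times in expectation. No rival wins against his committed type. By (2), the rational rivals therefore place $O(z^{1-\gamma})$ bids in expectation. Since the probability that anyone is committed is $O(z)$, the theorem follows. ∎

For instance, suppose all players have the same value and fee, except that player 1 holds discounted bids with probability one percent. In the limit of Theorem 3, he wins with a single bid, including in the ninety-nine percent of cases where he has no discount.

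## 6 Conclusions and Future Work

Byers et al. suggested that the profitability of pay-per-bid auctions may be fragile in the presence of committed players. For fixed-price auctions with a unique strongest player, we have shown that it is fragile in every equilibrium, and that no committed player need actually be present. The same fee asymmetries that enrich the auctioneer when players overlook them leave him with a single fee when players understand them and allow for a small chance of commitment.

The results have limits. When $\theta_1$ is close to $\theta_2$, the collapse requires a very small $z$, and the lower bound of Theorem 2 shows that this is unavoidable. Our commitment lasts at least logarithmically long in $1/z$, so the limit does not describe a Swoop It Now option with a fixed retail price. We also use the publication of bid times and tie-breaking orders, which makes the players' private information conditionally independent.

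Three questions seem the natural next steps. Does Theorem 3 hold when passes are hidden? What revenue survives when three or more players tie for strongest and have comparable reputations? And in ascending-price auctions, how does the race between reputations interact with the deadline imposed by the rising price?

## A Existence of Equilibrium

The games of Theorems 2 and 3 have an infinite horizon and no discounting, so existence needs an argument.

Forbid rational players to bid after round $N$. Their payoffs then depend only on the first $N+1$ rounds. This is a finite game with perfect recall, so it has an equilibrium $\sigma^N$ in behavior strategies. There are countably many information sets, so along a subsequence $\sigma^N$ converges pointwise to a profile $\sigma$. The probability of any event determined by finitely many rounds converges as well.

Every rational type has a nonnegative payoff under $\sigma^N$. As in (2), the rational players together place at most $1/\theta_1$ bids in expectation, where $\theta_1$ is the smallest break-even probability.

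Suppose a rational player wins with the $q$th bid. If $L$ is finite, at least $q-L$ of the bids were placed by rational players. If $L=\infty$, nobody is committed, so all $q$ were. By Markov's inequality, the probability that a rational player wins with a bid later than the $M$th tends to zero as $M\to\infty$, uniformly in $N$. So each rational type's probability of winning converges. His expected fees are lower semicontinuous, by Fatou's lemma. His payoff $U$ therefore satisfies
$$U(\sigma)\ge\limsup_NU(\sigma^N).$$

Let $\tau$ be any deviation for this type of player $i$, and let $\tau_M$ follow $\tau$ for $M$ rounds and then quit. The strategy $\tau_M$ is allowed whenever $N\ge M$, and its payoff depends on only $M+1$ rounds. Hence $U(\sigma)\ge U(\tau_M,\sigma_{-i})$.

Finally, $\tau_M$ pays no more in fees than $\tau$, and it wins whenever $\tau$ wins with one of the first $M$ bids. Letting $M\to\infty$ gives $U(\sigma)\ge U(\tau,\sigma_{-i})$. Thus $\sigma$ is an equilibrium. ∎
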